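\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem,style=definition]{definition}
\declaretheorem[sibling=theorem,style=definition]{example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xh}{\widehat{x}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Approximate Oblivious Fairness for Image Generation:\\ When Is Posterior Sampling Still the Only Option?}
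\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jalal et al.\ (2021) showed that an image reconstruction algorithm which gives every group exactly its posterior probability must be Posterior Sampling. We prove a sharp quantitative form of this theorem. Suppose that an algorithm has average representation error at most $\eps$ on every partition into $k$ groups. We bound its total variation distance from Posterior Sampling, for every prior and measurement process, by the probability that an explicit conditional information density exceeds $\ln(\eps^{-2}\ln k)$, up to small slack terms. The bound is matched, instance by instance, whenever the prior has no atoms and the measurements have a likelihood. A companion theorem settles all finite models.

The answer depends strongly on noise. Without noise the distance is at most $2\eps$, in any dimension. With continuous noise it can be $1$ for every $\eps>0$. What survives is the joint law of the true image and its reconstruction. For $m$ linear measurements with Gaussian noise, this law is forced to be close to that of Posterior Sampling once $\eps^{-2}\ln k$ exceeds $2^{m/2+O(\sqrt m)}$. This holds for all priors, image dimensions and noise levels, and the exponent $m/2$ is optimal.
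\end{abstract}

\section{Introduction}

An algorithm that reconstructs a face from a few blurry pixels has to invent most of its output, including the features that viewers read as race, sex or age. \citet{jalal} proposed that it should invent them in the right proportions: given the measurement, each group should be as likely to contain the reconstruction as to contain the true image. They called this \emph{Conditional Proportional Representation} (CPR). Since any list of groups can be contested, they asked for CPR \emph{obliviously}, that is, for all groups at once. Their main theorem says that Posterior Sampling meets this requirement and that nothing else does.

That theorem assumes exact equality. Implementations are approximate, and exact posterior sampling can be computationally intractable \citep{gupta}. One would like to conclude that an algorithm which is nearly fair to every group is nearly Posterior Sampling.

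A small example shows that this can fail. Let $x^*\sim\cN(0,I_n)$, and observe its first $m$ coordinates with Gaussian noise of variance $\sigma^2$. Draw a posterior sample $x'$, pick an unobserved coordinate at random, and overwrite it with the residual $(y_1-x_1')/\sigma$. On any partition into $k$ groups, the average CPR error of this algorithm is at most
\[
\sqrt{\frac{\ln k}{2(n-m)}}
\]
(Example~\ref{ex:copy}). With a million unobserved pixels and a thousand groups, this is below $0.002$. Yet for every $y$ the output lies on a finite union of hyperplanes, to which the posterior gives probability zero. We determine when such behavior is possible.

\paragraph{Problem Setting.}
An image $x^*$ is drawn from a prior $P$ and produces a measurement $y\sim K_{x^*}$. Write $P_y$ for the posterior. An algorithm is a Markov kernel $Q$, and its output is $\xh\sim Q_y$. We compare $\xh$ with a posterior sample $x'\sim P_y$. All spaces are standard Borel, and groups are arbitrary Borel sets of images.

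\paragraph{Our Contributions: Robust Uniqueness.}
We compare the two algorithms through the eyes of a \emph{witness}, who sees the output together with side information $z$. Taking $z=y$ compares $Q_y$ with $P_y$. Taking $z=x^*$ compares what users experience. Let $\omega_z(k,\eps)$ be the largest total variation distance between $(z,\xh)$ and $(z,x')$ among algorithms with CPR error at most $\eps$ on every partition into $k$ groups. The theorem of Jalal et al.\ is the statement $\omega_y(2,0)=0$.

Let $\iota$ be the information density whose mean is $I(z;y\mid x')$, and let $t=\ln(\eps^{-2}\ln k)$. Theorem~\ref{thm:main} shows that, for all $s\ge0$,
\[
\Pr(\iota>t+s)-e^{-s}\ \le\ \omega_z(k,\eps)\ \le\ \Pr(\iota>t-s)+5e^{-s/3}+2\eps .
\]
The upper bound needs no assumption on the model, and it implies the exact theorem. The lower bound holds for every atomless prior and every measurement process with a likelihood. Theorem~\ref{thm:finite} gives matching bounds on $\omega_y$ for all finite models, where a second threshold appears.

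\paragraph{Our Contributions: Gaussian Measurements.}
For $y=Ax^*+\sigma\xi$ with $\xi\sim\cN(0,I_m)$, we show that $I(x^*;y\mid x')$ is at most half a bit per measurement, for every prior, with a matching tail bound. This gives the worst-case threshold $\eps^{-2}\ln k=2^{m/2\pm O(\sqrt m)}$ for the witness $z=x^*$ (Theorem~\ref{thm:gauss}).

\paragraph{Our Contributions: Demographic Parity.}
Jalal et al.\ also proved that equal error rates across all groups require perfect reconstruction. Proposition~\ref{prop:rdp} gives a short quantitative version for atomless priors, with the optimal constant.

\subsection{Related Work}

The closest results are exact characterizations. Besides that of \citet{jalal}, \citet{ohayon23} showed that for noiseless measurements, an algorithm whose output is consistent with $y$ and has law $P$ must sample the posterior. \citet{lasz} turned the definitions of Jalal et al.\ into numerical scores for a fixed partition. \citet{ohayon24} proposed a distributional notion of fairness for fixed groups and proved incompatibility results for it. We know of no earlier bound on the distance to Posterior Sampling in terms of the oblivious CPR error.

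For two groups our error is equivalent to the cut norm \citep{frieze}. Requiring it to be small is in the spirit of multicalibration and outcome indistinguishability \citep{hebert,dwork,farina}. Those works construct models that pass a class of tests, whereas we ask what passing implies. On the diagnostic side, \citet{lemos} give a coverage condition that characterizes the exact posterior, and \citet{smola} shows that finitely many monitors cannot certify the convergence of a sampler. Our lower bounds concern algorithms that pass the tests of all groups simultaneously.

The proofs borrow several ideas. The upper bound uses the Poisson matching lemma of \citet{li}, in the way that shared randomness is used to compress communication \citep{braverman}. It combines this with signed hashing \citep{charikar} and a moment argument going back to \citet{littlewood}. The lower bound adapts the converse to soft covering \citep{wyner,han}. For finite models we use a splitting into rows and columns as in \citet{varopoulos}, and random edge sampling as in \citet{benczur}. The Gaussian bound relies on \citet{stam} and on the varentropy inequality of Nguyen and Wang, as presented by \citet{fmw}.

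\section{Approximate fairness definitions for image generation}

\subsection{Conditional Proportional Representation}

\begin{definition}[CPR error]
For $k\ge2$, the oblivious CPR error of an algorithm $Q$ is
\[
\Delta_k(Q)=\sup_{c_1,\dots,c_k}\ \E_y\ \frac12\sum_{i=1}^k\big|Q_y(c_i)-P_y(c_i)\big|,
\]
where the supremum is over partitions of the image space, with empty groups allowed.
\end{definition}

Oblivious CPR is the condition $\Delta_2(Q)=0$. The supremum is outside the expectation because a group is fixed for the whole population and cannot be redrawn for each measurement. Up to a factor of two, $\Delta_2(Q)$ is the largest value of
\[
\big|\Pr(\xh\in c,\ y\in B)-\Pr(x^*\in c,\ y\in B)\big|
\]
over groups $c$ and sets of measurements $B$. Each such difference can be estimated from samples without knowing the posterior. As in \citet{jalal}, we say that $Q$ has oblivious \emph{Proportional Representation} (PR) if $\xh$ has law $P$.

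\subsection{Distance to Posterior Sampling}

\begin{definition}[Witness]
A witness is a random variable $z$ defined jointly with $(x^*,y)$. The outputs $\xh$ and $x'$ are conditionally independent of $(x^*,z)$ given $y$. We set
\[
d_z(Q)=\TV\big(\mathrm{law}(z,\xh),\ \mathrm{law}(z,x')\big),\qquad
\omega_z(k,\eps)=\sup\{d_z(Q):\Delta_k(Q)\le\eps\}.
\]
\end{definition}

The strongest witness is $z=y$, for which $d_y(Q)=\E\,\TV(Q_y,P_y)$. For $z=x^*$, the distance is the largest possible difference between the expected losses of $Q$ and of Posterior Sampling, over all losses $(x^*,\xh)\mapsto[0,1]$.

\begin{definition}[Residual information]
Let $W_y$ be the law of $z$ given $y$, and let $R_x=\int W_y\,K_x(dy)$ be the law of $z$ given $x'=x$. The residual information is the random variable
\[
\iota=\ln\frac{dW_y}{dR_{x'}}(z),
\]
with value $+\infty$ on the part of $W_y$ that is singular to $R_{x'}$.
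\end{definition}

Thus $\iota$ measures what the measurement says about the witness beyond what one posterior sample says, and $\E\,\iota=I(z;y\mid x')\le I(z;y)$. For $z=y$ it has the law of $-\ln K_{x^*}(\{y\})$. This is $0$ for noiseless measurements and $+\infty$ under continuous noise.

\subsection{Representation Demographic Parity}

Representation Demographic Parity (RDP) asks for the same error rate in every group. The impossibility of oblivious RDP is stable for every measurement process, even if we look only at minorities of one fixed size.

\begin{restatable}{proposition}{proprdp}\label{prop:rdp}
Let $P$ be atomless and $0<\gamma<1/2$. Every algorithm satisfies
\[
\sup_{c:\,P(c)=\gamma}\Big[\Pr(\xh\notin c\mid x^*\in c)-\Pr(\xh\in c\mid x^*\notin c)\Big]\ \ge\ (1-2\gamma)\Pr(\xh\ne x^*).
\]
The constant $1-2\gamma$ is optimal.
\end{restatable}

The stability of the uniqueness theorem is more delicate, and it occupies the rest of the paper. All proofs are in Appendix~\ref{app:proofs}.

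\section{Posterior Sampling}

From now on $k\ge2$ and $0<\eps\le1/2$, and we write
\[
t=\ln\big(\eps^{-2}\ln k\big).
\]
Our lower bound needs images to contain detail that barely affects the measurement.

\begin{definition}[Spare detail]
A model has spare detail if for every $\eta>0$ there is a statistic $u=u(x^*)$ with two properties. The law of $x^*$ given $u$ is almost surely atomless, and $\E\,\TV(K_{x^*},K^u)\le\eta$, where $K^u$ is the law of $y$ given $u$.
\end{definition}

\begin{restatable}{lemma}{lemspare}\label{lem:spare}
A model has spare detail in each of the following cases.
\begin{enumerate}
\item[(a)] $P$ is atomless, and all $K_x$ have densities with respect to one $\sigma$-finite measure.
\item[(b)] $P$ has a density on $\R^n$, and $K_x$ depends only on $Ax$ for a matrix $A$ of rank less than $n$.
\end{enumerate}
\end{restatable}

\begin{restatable}[Robust uniqueness of Posterior Sampling]{theorem}{thmmain}\label{thm:main}
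For every prior, measurement process and witness, and every $s\ge0$,
\[
\omega_z(k,\eps)\le\Pr(\iota>t-s)+5e^{-s/3}+2\eps .
\]
If the model has spare detail, then also
\[
\omega_z(k,\eps)\ge\Pr(\iota>t+s)-e^{-s},
\]
even when only algorithms with exact oblivious PR are allowed.
\end{restatable}

The threshold depends on $k$ and $\eps$ only through $\eps^{-2}\ln k$. Halving the tolerance therefore has the same effect on it as raising the number of groups to the fourth power. The theorem follows from two bounds indexed by a list size $N$.

\begin{restatable}{proposition}{propupper}\label{prop:upper}
For every model, witness, algorithm $Q$ and integer $N\ge1$,
\[
d_z(Q)\le\E\big(1+e^{-\iota}\big)^{-N}+2\Delta_k(Q)\sqrt{1+\frac{3(N-1)}{\lfloor\log_2k\rfloor}} .
\]
\end{restatable}

The idea is to simulate the witness from $y$ using shared randomness, so that a posterior sample can name about $e^\iota$ candidates that include the simulated value. Any discrepancy on such a short list can be hashed into $\log_2k$ bits. These bits depend on the image alone, so they define a partition on which the algorithm is unfair.

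Proposition~\ref{prop:upper} contains the theorem of Jalal et al. If $z$ is a function of $y$ with finitely many values, then $\iota<\infty$ almost surely. So $\Delta_2(Q)=0$ gives $d_z(Q)=0$ on letting $N\to\infty$. As this holds for every such $z$, we get $Q_y=P_y$ almost surely.

\begin{restatable}{proposition}{proplower}\label{prop:lower}
Suppose that the model has spare detail and that $N\ge\ln k/(2\eps^2)$ is an integer. Then the supremum of $d_z(Q)$, over algorithms with exact oblivious PR and $\Delta_k(Q)\le\eps$, is at least $\E(1-Ne^{-\iota})_+$.
\end{restatable}

Here the algorithm writes $N$ plausible measurements into the spare detail of its output. One of them is the real measurement and the others are decoys. No fixed group can tell which is real, but a witness with more than $\ln N$ nats of residual information recognizes it.

\begin{restatable}{corollary}{corregimes}\label{cor:regimes}
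\leavevmode
\begin{enumerate}
\item[(a)] If $y$ is a function of $x^*$, then $\E\,\TV(Q_y,P_y)\le2\Delta_2(Q)$ for every $Q$. The constant $2$ is optimal.
\item[(b)] With spare detail, $\lim_{\eps\to0}\omega_z(k,\eps)=\Pr(\iota=\infty)$. In particular, if every $K_x$ is also atomless, then $\omega_y(k,\eps)=1$ for all $k$ and all $\eps>0$.
\item[(c)] In every model, $\omega_z(k,\eps)\le2\big(I(z;y\mid x')+1\big)/t+5e^{-t/6}+2\eps$.
\end{enumerate}
\end{restatable}

\subsection{Finite Models}

A finite image space has no spare detail. Uniqueness can then be stable for a second reason: the posterior may be concentrated on few images. For the witness $z=y$, these two reasons are the only ones.

\begin{restatable}{theorem}{thmfinite}\label{thm:finite}
Let the image and measurement spaces be finite, and let $\mu$ be the law of $(x^*,y)$. Define
\[
\Gamma(\alpha)=\Pr\Big(\mu(x^*\mid y)\le\frac{\alpha\eps^2}{k}\ \text{ and }\ \mu(y\mid x^*)\le\frac{\alpha\eps^2}{\ln k}\Big).
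\]
Then for every $0<\delta<1$,
\[
\Gamma(\delta^4)-6\delta\ \le\ \omega_y(k,\eps)\ \le\ \Gamma(\delta^{-2})+10\delta+4\eps .
\]
\end{restatable}

So fairness at tolerance $\eps$ resolves about $k/\eps^2$ images per measurement, or about $\ln k/\eps^2$ measurements per image.

\section{Gaussian Measurements}

We now take $y=Ax^*+\sigma\xi$, where $A\in\R^{m\times n}$, $\sigma>0$, and $\xi\sim\cN(0,I_m)$ is independent of $x^*$. This is the likelihood that Langevin implementations of Posterior Sampling typically use. By Corollary~\ref{cor:regimes}(b), for an atomless prior no positive tolerance forces $Q_y$ to be close to $P_y$. The algorithm from the introduction is an efficient instance of this failure.

\begin{example}\label{ex:copy}
Let $P=\cN(0,I_n)$, and let $A$ select the first $m<n$ coordinates. Draw $x'\sim P_y$ and a uniform index $J\in\{m+1,\dots,n\}$. Output $x'$ with coordinate $J$ replaced by $(y_1-x_1')/\sigma$. This algorithm has exact oblivious PR and $\Delta_k(Q)\le\sqrt{\ln k/(2(n-m))}$, but $d_y(Q)=1$.
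\end{example}

A user who compares the output with the true image is a weaker witness. Although $I(x^*;y)$ can be arbitrarily large, the residual information of this witness is bounded in terms of $m$ alone.

\begin{restatable}{lemma}{lemhalf}\label{lem:half}
For every prior and every $A$ and $\sigma>0$, the witness $z=x^*$ has $I(x^*;y\mid x')\le\frac m2\ln2$. Moreover, for $v\ge0$,
\[
\Pr\Big(\iota>\frac m2\ln2+v\Big)\le\exp\Big(-\min\Big\{\frac{v^2}{16m},\frac v{12}\Big\}\Big).
\]
\end{restatable}

\begin{restatable}[Half a bit per measurement]{theorem}{thmgauss}\label{thm:gauss}
Fix $A$ and $\sigma>0$, and define $\tau$ by $\eps^{-2}\ln k=2^{m/2}e^{\tau}$.
\begin{enumerate}
\item[(a)] If $\tau\ge0$, then for every prior,
\[
\omega_{x^*}(k,\eps)\le6\exp\Big(-\min\Big\{\frac{\tau^2}{64m},\frac\tau{24}\Big\}\Big)+2\eps .
\]
\item[(b)] If $\tau<0$ and $A$ has rank $m$, then for some Gaussian prior,
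\[
\omega_{x^*}(k,\eps)\ge1-\frac{8m}{\tau^2}-e^{-|\tau|/4}.
\]
\end{enumerate}
\end{restatable}

For two groups, the critical tolerance is thus $\eps=2^{-m/4\pm O(\sqrt m)}$. Below it, an approximately fair algorithm has nearly the same expected loss as Posterior Sampling for every bounded loss. Above it, the two joint laws with $x^*$ can be nearly singular.

\section{Limitations}

Our lower bounds cover models with spare detail, for every witness, and finite models, for the witness $z=y$. In other cases we prove only the upper bound. The bounds locate the threshold up to the slack $s$ or $\delta$, and we have not optimized their constants.

The groups built in the upper bound need not be socially meaningful or efficiently computable. Apart from Example~\ref{ex:copy}, we make no claim of efficiency for the algorithms in the lower bounds. Total variation is also a demanding distance: an algorithm can be far from Posterior Sampling and still produce images that look the same.

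Finally, the error $\Delta_k$ is additive, so it gives little weight to very small groups. If one demands $\E|Q_y(c)-P_y(c)|\le\eps P(c)$ for groups of every size, then summing over fine partitions gives $d_y(Q)\le\eps/2$ directly. That demand, however, concerns groups too rare to appear in any sample.

\section{Conclusion}

Exact oblivious CPR singles out Posterior Sampling. Approximate oblivious CPR does so for a witness with less than about $\ln(\eps^{-2}\ln k)$ nats of residual information, and in models with spare detail it fails to do so for a witness with more. Uniqueness is therefore stable for noiseless measurements and unstable under continuous noise. Under Gaussian noise it is recovered from the user's point of view at half a bit per measurement. A natural next question is how these thresholds change when the groups and the witness must be efficiently computable.

\appendix
\section{Proofs}\label{app:proofs}

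We use throughout that $(x',y)$ has the same law as $(x^*,y)$. Since the spaces are standard Borel, conditional laws exist and densities of kernels can be chosen jointly measurable. Finite unions of rectangles generate the product $\sigma$-field, so
\begin{equation}\label{eq:quant}
d_z(Q)=\sup_\pi d_{\pi(z)}(Q),
\end{equation}
where $\pi$ ranges over Borel maps with finitely many values. For a measure $K$ on measurements, we write $KW=\int W_y\,K(dy)$ and $K(g)=\int g\,dK$.

\subsection{Demographic Parity and Spare Detail}

\proprdp*
\begin{proof}
By the isomorphism theorem for atomless measures, we may assume that the image space is $[0,1)$ and that $P$ is Lebesgue measure. Let $U_0,\dots,U_{q-1}$ be independent and uniform on $[0,1)$. Let $c$ be the set of $x$ for which the fractional part of $qx+U_{\lfloor qx\rfloor}$ is less than $\gamma$. Then $P(c)=\gamma$ always, and each point belongs to $c$ with probability $\gamma$. Any two distinct points belong to $c$ independently once $q$ is large.

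Put $\theta=\Pr(\xh\ne x^*)$. By dominated convergence, the averages over $c$ of $\Pr(x^*\in c,\xh\notin c)$ and of $\Pr(x^*\notin c,\xh\in c)$ both tend to $\gamma(1-\gamma)\theta$ as $q\to\infty$. So the average of the bracket tends to $(1-\gamma)\theta-\gamma\theta$, which proves the inequality.

For optimality, let $y$ be blank with probability $\theta$, independently of $x^*$, and equal to $x^*$ otherwise. For Posterior Sampling, the two error rates are $(1-\gamma)\theta$ and $\gamma\theta$ for every $c$ of mass $\gamma$.
\end{proof}

\lemspare*
\begin{proof}
(a) The map $x\mapsto K_x$ is a Borel map into a separable $L^1$ space. So the images can be split into countably many Borel cells, on each of which the measures $K_x$ are within $\eta$ of one another in total variation. Let $u$ be the index of the cell. On a cell of positive mass, the conditional law is atomless and $K^u$ is an average of the $K_x$ in that cell.

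(b) Take $u=Ax^*$. Then $K^u=K_{x^*}$, and given $u$ the image has a density on an affine space of positive dimension.
\end{proof}

\subsection{The Upper Bound}

\begin{lemma}[Hashing]\label{lem:hash}
Let $(a_j)$ be a finite family of reals, and let $L$ be a set of at most $N$ indices. Give each index an independent uniform bucket $H_j\in\{1,\dots,\ell\}$ and an independent uniform sign $S_j$. Then
\[
\sum_{j\in L}|a_j|\le\sqrt{1+3(N-1)/\ell}\ \ \E\sum_{i=1}^\ell\Big|\sum_{j:H_j=i}S_ja_j\Big| .
\]
\end{lemma}
\begin{proof}
Assume $q=|L|\ge1$. The variables $X_j=S_j\one\{H_j=1\}$ are i.i.d.\ and symmetric, and the expectation on the right equals $\ell\,\E|\sum_ja_jX_j|$. By Jensen's inequality, this does not increase when we drop the indices outside $L$. By symmetry we may then replace $a_j$ by $|a_j|$. Averaging over permutations of $L$ and using convexity, we get
\[
\ell\,\E\Big|\sum_ja_jX_j\Big|\ge\frac\ell q\Big(\sum_{j\in L}|a_j|\Big)\E|X|,\qquad X=\sum_{j\in L}X_j .
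\]
We have $\E X^2=q/\ell$ and $\E X^4=(q/\ell)(1+3(q-1)/\ell)$. H\"older's inequality gives
\[
\E|X|\ge\frac{(\E X^2)^{3/2}}{(\E X^4)^{1/2}}=\frac{q/\ell}{\sqrt{1+3(q-1)/\ell}} .\qedhere
\]
\end{proof}

\begin{lemma}[Short lists]\label{lem:list}
Let $Z=Z(y)$ take finitely many values, and let $L(x)$ be a set of at most $N$ of these values, both Borel. Let $\lambda$ be the sum of the laws of $x'$ and $\xh$. Let $f_j$ be the density with respect to $\lambda$ of
\[
c\mapsto\Pr(Z=j,\,x'\in c)-\Pr(Z=j,\,\xh\in c).
\]
Then, with $\ell=\lfloor\log_2k\rfloor$,
\begin{equation}\label{eq:list}
\int\sum_{j\in L(x)}|f_j(x)|\,\lambda(dx)\le2\Delta_k(Q)\sqrt{1+3(N-1)/\ell},
\end{equation}
and consequently
\begin{equation}\label{eq:listtv}
d_Z(Q)\le\Pr(Z\notin L(x'))+2\Delta_k(Q)\sqrt{1+3(N-1)/\ell}.
\end{equation}
\end{lemma}
\begin{proof}
Fix buckets and signs for the values of $Z$. For an image $x$, record the signs of the $\ell$ sums $\sum_{j:H_j=i}S_jf_j(x)$, counting zero as positive. For $b\in\{\pm1\}^\ell$, let $c_b$ be the set of images with sign vector $b$. These sets form a partition into at most $k$ groups. Therefore
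\begin{align*}
\int\sum_{i}\Big|\sum_{j:H_j=i}S_jf_j\Big|\,d\lambda
&=\sum_b\sum_jb_{H_j}S_j\int_{c_b}f_j\,d\lambda\\
&=\E_y\sum_bb_{H_{Z(y)}}S_{Z(y)}\big(P_y(c_b)-Q_y(c_b)\big)\ \le\ 2\Delta_k(Q).
\end{align*}
Average over the buckets and signs, and apply Lemma~\ref{lem:hash} at each $x$. This proves \eqref{eq:list}.

Next, $d_Z(Q)=\int\sum_j(f_j)_+\,d\lambda$. The function $(f_j)_+$ is at most the density of $c\mapsto\Pr(Z=j,x'\in c)$. So the terms with $j\notin L(x)$ contribute at most $\Pr(Z\notin L(x'))$, and \eqref{eq:listtv} follows.
\end{proof}

The next lemma is a finite form of Lemma~3 of \citet{li}. We include a proof for completeness.

\begin{lemma}[Poisson matching]\label{lem:pml}
Let $w$ and $r$ be probability vectors on a finite set, and let $T_j$ be i.i.d.\ exponential with mean $1$. Let $Z$ minimize $T_j/w_j$. Among the indices with $r_j>0$, let $L$ consist of the $N$ with the smallest $T_j/r_j$, or of all of them if there are fewer. Then $Z\sim w$, and
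\[
\Pr(Z\notin L)\le\sum_{j:w_j>0}w_j\Big(\frac{w_j}{w_j+r_j}\Big)^N .
\]
\end{lemma}
\begin{proof}
The variables $T_j/w_j$ are independent exponentials with rates $w_j$, so $Z\sim w$. Condition on $Z=j$. We may assume $r_j>0$, and we put $\Lambda=w_j/r_j$. By memorylessness, $\Theta=T_j/w_j$ and the variables $E_i=T_i-\Theta w_i$ for $i\ne j$ are i.i.d.\ exponential with mean $1$.

If $j\notin L$, then at least $N$ indices $i\ne j$ satisfy $E_i\le T_i\le\Theta\Lambda r_i$. Given $\Theta$, the indicators of $E_i\le\Theta\Lambda r_i$ are independent, and each is dominated by a Poisson variable with mean $\Theta\Lambda r_i$. Their sum is thus dominated by a Poisson variable with mean $\Theta\Lambda$. After averaging over $\Theta$ this variable is geometric, and it is at least $N$ with probability $(\Lambda/(1+\Lambda))^N$.
\end{proof}

\propupper*
\begin{proof}
For probability measures $W$ and $R$, set
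\[
D_N(W,R)=\int\Big(\frac{dW}{d(W+R)}\Big)^{N+1}d(W+R).
\]
Given $(y,x')$, the witness has law $W_y$. Hence $\E D_N(W_y,R_{x'})=\E(1+e^{-\iota})^{-N}$. By Jensen's inequality, $D_N$ does not increase when both measures are pushed forward by the same map. In view of \eqref{eq:quant}, it suffices to treat a witness with finitely many values.

Draw the variables $T=(T_j)$ independently of everything else. Let $Z_T(y)$ be the index of Lemma~\ref{lem:pml} for $w=W_y$, and let $L_T(x)$ be its list for $r=R_x$, with ties broken in a fixed order. Given $(y,\xh)$, or given $(y,x')$, the index $Z_T(y)$ has law $W_y$. So $(Z_T(y),\xh)$ has the law of $(z,\xh)$, and $(Z_T(y),x')$ has the law of $(z,x')$. By convexity of total variation and \eqref{eq:listtv} for each fixed $T$,
\[
d_z(Q)\le\E_T\,d_{Z_T}(Q)\le\Pr\big(Z_T(y)\notin L_T(x')\big)+2\Delta_k(Q)\sqrt{1+3(N-1)/\ell}.
\]
Lemma~\ref{lem:pml}, applied conditionally on $(y,x')$, bounds the probability by $\E D_N(W_y,R_{x'})$.
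\end{proof}

\subsection{The Lower Bound}

We first record a bound on the CPR error. Suppose that $\xh$ has law $P$, and let $\nu_x$ be the law of $y$ given $\xh=x$. For a partition $c_1,\dots,c_k$, put $g_i(y)=\one\{Q_y(c_i)>P_y(c_i)\}$. The error on this partition is
\begin{equation}\label{eq:max}
\sum_i\E\,g_i(y)\big(Q_y(c_i)-P_y(c_i)\big)=\sum_i\int_{c_i}(\nu_x-K_x)(g_i)\,P(dx)\le\int\max_i(\nu_x-K_x)(g_i)\,P(dx).
\end{equation}
We also use Hoeffding's maximal inequality. If each of $k$ random variables is a centered average of $N$ independent $[0,1]$-valued terms, then their expected maximum is at most $\sqrt{\ln k/(2N)}$.

\proplower*
\begin{proof}
Fix $\eta>0$ and a statistic $u$ as in the definition of spare detail.

\emph{Construction.} Embed the image space in $\R$ by a Borel injection, and let $U(x)$ be the conditional distribution function of the image given $u(x)$, evaluated at $x$. The conditional laws are atomless, so under $P$ the variable $U$ is uniform and independent of $u$. A Markov kernel can be realized as a Borel function of its argument and a uniform variable \citep[Lemma~3.22]{kallenberg}. Hence there are Borel maps $Y_1(x),\dots,Y_N(x)$ which, under $P$ and given $u$, are i.i.d.\ with law $K^u$. Set
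\[
\nu_x=\frac1N\sum_{j=1}^N\delta_{Y_j(x)} .
\]
The second marginal of $P(dx)\,\nu_x(dy)$ is $\E K^u$, which is the law of $y$. Let $Q_y$ be the conditional law of the first coordinate given the second. For this algorithm, $(\xh,y)$ has law $P(dx)\,\nu_x(dy)$. In particular, it has exact oblivious PR. In the rest of the proof, expectations are over $x\sim P$, with $u=u(x)$.

\emph{Fairness.} Replacing $K_x$ by $K^u$ in \eqref{eq:max} costs at most $\eta$. Hoeffding's maximal inequality, applied conditionally on $u$, then gives
\[
\Delta_k(Q)\le\sqrt{\ln k/(2N)}+\eta\le\eps+\eta .
\]

\emph{Distance.} Both $\xh$ and $x'$ have law $P$, so
\[
d_z(Q)=\E\,\TV(\nu_xW,K_xW)\ge\E\,\TV(\nu_xW,K^uW)-\eta .
\]
For probability measures $W$ and $R$, let
\[
F(W,R)=\sup_B\,[W(B)-NR(B)]=\int\Big(1-N\frac{dR}{dW}\Big)_+dW\ \in[0,1].
\]
Let $B_j$ attain $F(W_{Y_j},R)$. Testing on $\bigcup_jB_j$ shows that
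\[
\TV(\nu_xW,R)\ge\frac1N\sum_jW_{Y_j}(B_j)-\sum_jR(B_j)=\frac1N\sum_jF(W_{Y_j},R).
\]
Take $R=K^uW$ and average. This gives $d_z(Q)\ge\E\Psi(K^u)-\eta$, where
\[
\Psi(K)=\int F(W_y,KW)\,K(dy).
\]
The function $F$ takes values in $[0,1]$ and is $N$-Lipschitz in its second argument for total variation. So $\Psi$ is $(N+1)$-Lipschitz. Since $\E\Psi(K_x)=\E(1-Ne^{-\iota})_+$, we conclude that
\[
d_z(Q)\ge\E(1-Ne^{-\iota})_+-(N+2)\eta .
\]

Finally, run $Q$ with probability $\eps/(\eps+\eta)$ and Posterior Sampling otherwise. This preserves PR and multiplies both $\Delta_k$ and $d_z$ by $\eps/(\eps+\eta)$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of the claims in Example~\ref{ex:copy}]
The vector $\xi'=(y-Ax')/\sigma$ is standard Gaussian and independent of $x'$. So $\xh\sim\cN(0,I_n)$, and $\xh$ is independent of $(J,\xi_2',\dots,\xi'_m)$. Also $y=A\xh+\sigma(\xh_J,\xi_2',\dots,\xi_m')$. For $g$ with values in $[0,1]$, it follows that
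\[
\nu_x(g)=\frac1{n-m}\sum_{j>m}\E_{\xi'}\,g\big(Ax+\sigma(x_j,\xi_2',\dots,\xi_m')\big).
\]
Under $P$ and given $Ax$, the terms are i.i.d.\ with mean $K_x(g)$. Now \eqref{eq:max} and Hoeffding's maximal inequality give the bound on $\Delta_k$. The measure $Q_y$ is supported on the hyperplanes $x_j=(y_1-x_1)/\sigma$ for $j>m$, while $P_y$ has a density. So $d_y(Q)=1$.
\end{proof}

\subsection{The Main Theorem}

With $\ell=\lfloor\log_2k\rfloor$, we have $\ln k\le4\ell/3$. This follows from $k\le3$ when $\ell=1$, and from $\ln k<(\ell+1)\ln2$ when $\ell\ge2$.

\thmmain*
\begin{proof}
For the upper bound, apply Proposition~\ref{prop:upper} with $N=\lceil e^{t-2s/3}\rceil$. On the event $\iota\le t-s$,
\[
(1+e^{-\iota})^{-N}\le e^{\iota}/N\le e^{-s/3}.
\]
So the first term is at most $\Pr(\iota>t-s)+e^{-s/3}$. Since $\eps^2(N-1)\le e^{-2s/3}\ln k$, the second term is at most
\[
2\eps+2\sqrt{3\ln k/\ell}\ e^{-s/3}\le2\eps+4e^{-s/3}.
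\]

For the lower bound, apply Proposition~\ref{prop:lower} with $N=\lceil e^t/2\rceil$. Since $e^t\ge4\ln2>2$, we have $N\le e^t$. On the event $\iota>t+s$, therefore, $1-Ne^{-\iota}\ge1-e^{-s}$.
\end{proof}

\corregimes*
\begin{proof}
(a) Write $y=\Phi(x^*)$, so that $y=\Phi(x')$ almost surely. Apply \eqref{eq:listtv} with $k=2$, $N=1$, $Z=\pi(y)$ and $L(x)=\{\pi(\Phi(x))\}$. Then use \eqref{eq:quant}. For optimality, take $P$ atomless, $y=x^*$ and $Q_y=P$. Then $d_y(Q)=1$ and $\Delta_2(Q)=\sup_c2P(c)(1-P(c))=1/2$.

(b) In Theorem~\ref{thm:main}, let $\eps\to0$ and then $s\to\infty$. If every $K_x$ is atomless and $z=y$, then $\iota=\infty$ almost surely. In that case let $s\to\infty$ with $\eps$ fixed.

(c) Since $\E e^{-\iota}\le1$, we have $\E\,\iota_-\le1$ and hence $\E\,\iota_+\le I(z;y\mid x')+1$. Take $s=t/2>0$ and use Markov's inequality.
\end{proof}

\subsection{Finite Models}

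\thmfinite*
\begin{proof}
For an algorithm $Q$, write $\mu_Q(x,y)=\mu(y)Q_y(x)$. For a parameter $\alpha$, set
\[
a=\alpha\eps^2/k,\qquad b=\alpha\eps^2/\ln k,\qquad G=\{(x,y):\mu(x,y)>0,\ \mu(x\mid y)\le a,\ \mu(y\mid x)\le b\}.
\]
Thus $\mu(G)=\Gamma(\alpha)$.

\emph{Upper bound.} Take $\alpha=\delta^{-2}$, suppose $\Delta_k(Q)\le\eps$, and put $f=\mu-\mu_Q$. Let $L(x)=\{y:\mu(y\mid x)>b\}$ and $L'(y)=\{x:\mu(x\mid y)>a\}$, taken to be empty at points of mass zero. These sets have fewer than $1/b$ and $1/a$ elements. Since $f_+\le\mu$,
\[
d_y(Q)=\sum_{x,y}f_+(x,y)\le\mu(G)+\sum_x\sum_{y\in L(x)}|f(x,y)|+\sum_y\sum_{x\in L'(y)}|f(x,y)| .
\]
By \eqref{eq:list}, the first double sum is at most $2\eps\sqrt{1+3/(b\ell)}\le2\eps+4\delta$.

For the second, give each image a sign and one of $\ell'=\lfloor k/2\rfloor$ buckets. Grouping the images by bucket and sign gives a partition into at most $k$ groups. So for every choice of signs and buckets,
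\[
\sum_y\sum_i\Big|\sum_{x:H_x=i}S_xf(x,y)\Big|\le2\eps .
\]
Apply Lemma~\ref{lem:hash} at each $y$. Since $k\le3\ell'$, the second double sum is at most $2\eps\sqrt{1+3/(a\ell')}\le2\eps+6\delta$.

\emph{Lower bound.} Take $\alpha=\delta^4$. For an array $f$, define
\[
\|f\|_k=\max_{c,g}\sum_{x,y}f(x,y)\,g_{c(x)}(y),
\]
where $c$ maps images to $\{1,\dots,k\}$ and $g$ maps measurements to $\{0,1\}^k$. This functional is subadditive and at most $\|f\|_1$, and $\Delta_k(Q)=\|\mu_Q-\mu\|_k$.

Let $B_{xy}$ be i.i.d.\ Bernoulli variables with mean $\delta$. Define $\tilde\mu=\mu$ outside $G$ and $\tilde\mu(x,y)=\mu(x,y)B_{xy}/\delta$ on $G$. Symmetrization and the contraction principle \citep[Chapters~4 and~6]{lt} give
\[
\E\|\tilde\mu-\mu\|_k\le\frac{\sqrt{\pi/2}}{\delta}\ \E\max_{c,g}X_{c,g},\qquad
X_{c,g}=\sum_{(x,y)\in G}\zeta_{xy}\,\mu(x,y)\,g_{c(x)}(y),
\]
where all variables $\zeta$, here and below, are independent standard Gaussians. By the definition of $G$,
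\[
\sum_{y:(x,y)\in G}\mu(x,y)^2\le b\,\mu(x)^2,\qquad\sum_{x:(x,y)\in G}\mu(x,y)^2\le a\,\mu(y)^2 .
\]
The coefficient of $\zeta_{xy}$ is the same for $(c,g)$ and $(c',g')$ unless $c(x)\ne c'(x)$ or $g(y)\ne g'(y)$. Hence the increments of $X$ have variance at most that of the increments of
\[
X'_{c,g}=\sqrt{b/2}\sum_x\mu(x)\,\zeta'_{x,c(x)}+\sqrt{a/2}\sum_y\mu(y)\,\zeta''_{y,g(y)} .
\]
The Sudakov--Fernique inequality states that in this situation $\E\max X\le\E\max X'$. The expected maximum of $q$ standard Gaussians is at most $\sqrt{2\ln q}$. Therefore
\[
\E\|\tilde\mu-\mu\|_k\le\frac{\sqrt{\pi/2}}{\delta}\big(\sqrt{b\ln k}+\sqrt{ak\ln2}\big)\le3\delta\eps .
\]

Let $\tilde\mu(y)=\sum_x\tilde\mu(x,y)$ and $Q_y(x)=\tilde\mu(x,y)/\tilde\mu(y)$, with $Q_y$ arbitrary if $\tilde\mu(y)=0$. Then $\|\mu_Q-\tilde\mu\|_1=\sum_y|\tilde\mu(y)-\mu(y)|$. The variable $\tilde\mu(y)$ has mean $\mu(y)$ and variance at most $a\mu(y)^2/\delta$. So $\E\|\mu_Q-\tilde\mu\|_1\le\sqrt{a/\delta}\le\delta\eps$. It follows that $\E\Delta_k(Q)\le4\delta\eps$, and that
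\[
\E\,d_y(Q)\ge\E\sum_{x,y}(\mu-\tilde\mu)_+-\delta\eps=(1-\delta)\mu(G)-\delta\eps\ge\mu(G)-2\delta .
\]
Some outcome therefore has $d_y(Q)-\Delta_k(Q)/\eps\ge\mu(G)-6\delta$. If the right side is not positive, there is nothing to prove. Otherwise $\Delta_k(Q)<\eps\,d_y(Q)\le\eps$, and $d_y(Q)\ge\mu(G)-6\delta$.
\end{proof}

\subsection{Gaussian Measurements}

Let $\rho$ be a smooth, positive, log-concave density on $\R^m$. Write $h(\rho)=-\int\rho\ln\rho$ for its entropy and $\cJ(\rho)=\int\rho\,\|\nabla\ln\rho\|^2$ for its Fisher information. We use three known facts.
\begin{enumerate}
\item[(F1)] $h(\rho)\ge\frac m2\ln\big(2\pi em/\cJ(\rho)\big)$ \citep{stam}.
\item[(F2)] If $Y\sim\rho$ and $b\ge0$, then $\E e^{b(\ln\rho(Y)+h(\rho))}\le e^{m(b-\ln(1+b))}\le e^{mb^2/2}$ \citep[Theorems~2.3 and~3.1]{fmw}.
\item[(F3)] $\cJ(\rho)\le\int\rho\,\tr(-\nabla^2\ln\rho)$.
\end{enumerate}
Fact (F3) is integration by parts. For a smooth compactly supported cutoff $0\le\chi\le1$, the quantity $M=\int\chi^2\rho\,\|\nabla\ln\rho\|^2$ satisfies $M\le\int\rho\,\tr(-\nabla^2\ln\rho)+2\|\nabla\chi\|_\infty\sqrt M$. Now let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$.

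\lemhalf*
\begin{proof}
Rescale $y$ by $1/\sigma$, and put $u=Ax^*/\sigma$ and $u'=Ax'/\sigma$. Then $y-u$ and $y-u'$ are both standard Gaussian. Let $\phi$ be the standard Gaussian density and $p$ the density of $y$.

\emph{The law of $y$ given both images.} With respect to $P$, the measure $W_y=P_y$ has density $\phi(y-u)/p(y)$, and $R_{x'}$ has density
\[
\kappa(u,u')=\int\frac{\phi(w-u)\,\phi(w-u')}{p(w)}\,dw .
\]
Given $(x^*,x')$, the measurement has density
\[
\rho(w)=\frac{\phi(w-u)\,\phi(w-u')}{p(w)\,\kappa(u,u')} .
\]
Consequently $e^\iota=\rho(y)/\phi(y-u')$. Differentiating $p$ under the integral gives $\nabla^2\ln p(w)=-I_m+\Cov(u\mid y=w)$, so
\[
-\nabla^2\ln\rho(w)=I_m+\Cov(u\mid y=w).
\]
In particular, $\rho$ is log-concave for every prior.

\emph{Its entropy.} Let $V(y)=\E[\|y-u\|^2\mid y]$, which is at least $\tr\Cov(u\mid y)$. Let $D=\E[V(y)-m\mid x^*,x']$. By (F3), $\cJ(\rho)\le2m+D$. By (F1),
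\[
\frac m2\ln(2\pi e)-h(\rho)\le\frac m2\ln\Big(2+\frac Dm\Big)\le\frac m2\ln2+\frac D4 .
\]
Since $\iota=\ln\rho(y)+\frac m2\ln(2\pi)+\frac12\|y-u'\|^2$, we obtain
\begin{equation}\label{eq:three}
\iota-\frac m2\ln2\ \le\ \big(\ln\rho(y)+h(\rho)\big)+\frac D4+\frac{\|y-u'\|^2-m}2 .
\end{equation}
All three terms have mean zero. This proves the bound on $I(x^*;y\mid x')$.

\emph{Tails.} For $0\le\lambda\le1/4$,
\[
\E e^{\lambda(\|\xi\|^2-m)}=e^{-\lambda m}(1-2\lambda)^{-m/2}\le e^{2m\lambda^2}.
\]
The variable $D$ is obtained from $\|\xi\|^2-m$ by two conditional expectations, so Jensen's inequality gives the same bound for $\E e^{\lambda D}$. The first term of \eqref{eq:three} is controlled by (F2), conditionally on $(x^*,x')$. For $0\le b\le1/6$, H\"older's inequality with three equal exponents yields
\[
\ln\E e^{b(\iota-\frac m2\ln2)}\le\frac m3\Big[\frac{(3b)^2}2+2\Big(\frac{3b}4\Big)^2+2\Big(\frac{3b}2\Big)^2\Big]=\frac{27}8mb^2\le4mb^2 .
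\]
Markov's inequality with $b=\min\{v/(8m),1/6\}$ finishes the proof.
\end{proof}

\thmgauss*
\begin{proof}
Note that $t=\frac m2\ln2+\tau$.

(a) Apply Theorem~\ref{thm:main} with $s=\tau/2$ and Lemma~\ref{lem:half} with $v=\tau/2$. Then use $e^{-\tau/6}\le e^{-\tau/24}$.

(b) We may assume $|\tau|\ge\sqrt m$, since otherwise the bound is negative. Complete $u=Ax/\sigma$ to a system of linear coordinates on $\R^n$. Choose the prior under which $u\sim\cN(0,\beta I_m)$ with $\beta=\sqrt m$, and the remaining coordinates are independent standard Gaussians. By Lemma~\ref{lem:spare}(a), the model has spare detail.

Rescale $y$ as before, and let $\gamma=\beta/(1+\beta)$. Then
\[
u\mid y\sim\cN(\gamma y,\gamma I_m),\qquad u\mid x'\sim\cN\big(\gamma u',(\gamma+\gamma^2)I_m\big).
\]
The remaining coordinates have the same law under $W_y$ and $R_{x'}$. Hence
\[
\iota=\frac m2\ln(1+\gamma)+\frac12\sum_{j=1}^m\Big(\frac{(u_j-\gamma u_j')^2}{\gamma+\gamma^2}-\frac{(u_j-\gamma y_j)^2}{\gamma}\Big).
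\]
The summands are independent, and each is a difference of two squared standard Gaussians. So $\Var\iota\le2m$, and
\[
\E\,\iota=\frac m2\ln2-\frac m2\ln\frac{2+2\beta}{1+2\beta}\ge\frac m2\ln2-\frac{\sqrt m}4 .
\]
With $s=|\tau|/4$, this gives $t+s\le\E\,\iota-|\tau|/2$. Chebyshev's inequality yields $\Pr(\iota>t+s)\ge1-8m/\tau^2$. The lower bound of Theorem~\ref{thm:main} completes the proof.
\end{proof}

\end{document}
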